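\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,tikz}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\title{Graphons of Walk Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph has a dense line graph only if some vertex meets a positive fraction of its edges. Kandanaarachchi and Ong asked whether another transformation makes graphs such as cycles and paths dense, and what limits it could reveal. We replace edges by walks of length $k$. The resulting \textit{walk graphs} are dense for every sequence of connected graphs when $k$ is suitably chosen. For vertex-transitive graphs of bounded degree we classify their limits completely. The non-zero limits are the graphons $1-\exp(-c\ell)$, where $c\in(0,\infty]$ and $\ell$ is the intersection local time of two Brownian motions on a flat torus of dimension at most three. Every such graphon occurs, and it determines both $c$ and the torus. The same formula holds on a compact homogeneous space when the degree is unbounded. For expanders with arbitrary degrees, the limit detects hubs that the line graph misses.
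\end{abstract}

\section{Introduction}

In this paper we extend the line graph to a transformation that makes every connected graph dense, and we identify graphons that it produces. The line graph records which edges of $G$ share a vertex. An edge is a walk of length one, and the \textit{walk graph} $L_k(G)$ records which walks of length $k$ share a vertex.

Graphons describe limits of dense graphs, while all sparse sequences converge to zero. \citet{KO24} proposed to tell sparse sequences apart by the graphons of their line graphs. They proved that the line graphs are dense exactly under the square-degree property $\sum(\deg v)^2\ge c_1(\sum\deg v)^2$. This holds for stars, but fails for every growing sequence of bounded degree. Moreover, the only possible limits are disjoint cliques \citep{Janson16}. They closed by asking for transformations that make the remaining sparse graphs dense and lead to new limiting structures.

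Our starting point is the cycle $C_n$. A random walk of $n^2$ steps covers an arc of length comparable to $n$, so two such walks meet with probability bounded away from zero. The limit graphon is indexed by Brownian paths on a circle, and two paths are adjacent if they meet. One might expect each family of groups to give its own kind of limit in this way.

Our main result (Theorem~\ref{thm:main}, see Figure~\ref{fig:tree}) is that the list of limits is short. For vertex-transitive graphs of bounded degree, the non-zero limits of walk graphs are exactly
\[
U_{\T,c}(\omega,\omega')=1-\exp\bigl(-c\,\ell(\omega,\omega')\bigr),\qquad c\in(0,\infty].
\]
Here $\omega,\omega'$ are Brownian paths on a flat torus $\T$ of dimension $0,1,2$ or $3$, and $\ell$ is their intersection local time. Different pairs $(\T,c)$ give different limits. We assume nothing about growth, diameter or mixing. Dimension zero gives the constant graphons. For $c=\infty$, paths are adjacent exactly when they meet. For $c<\infty$, the walks can miss each other even though their Brownian limits meet.

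\begin{figure}[ht]
\centering
\begin{tikzpicture}[level distance=1.7cm,
level 1/.style={sibling distance=7cm},level 2/.style={sibling distance=4.8cm},
every node/.style={draw,rounded corners,align=center,font=\small}]
\node{Dense $\{L_k(G_n)\}_n$ \S\ref{sec:dense}}
child{node{Vertex-transitive \S\ref{sec:trans}\\$U=1-e^{-c\ell}$}
 child{node{Bounded degree \S\ref{sec:tori}\\flat torus, dimension $\le3$}}
 child{node{Any degree\\homogeneous space}}}
child{node{Expanders \S\ref{sec:exp}\\$U=1-e^{-c}\one\{\text{no common hub}\}$}};
\end{tikzpicture}
\caption{The limits of walk graphs found in this paper.}\label{fig:tree}
\end{figure}

The classification also gives all limit laws of the intersection time of two random walks on these graphs (Corollary~\ref{cor:time}). \citet{PSSS} had determined the order of magnitude of its mean.

Section~\ref{sec:prelim} contains definitions and related work. In Section~\ref{sec:dense} we show that walk graphs can always be made dense and prove a convergence criterion. We treat vertex-transitive graphs in Section~\ref{sec:trans}, complete the classification in Section~\ref{sec:tori}, and turn to graphs with hubs in Section~\ref{sec:exp}.

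\section{Notation and Preliminaries}\label{sec:prelim}

The graphs $G_n$ are finite, simple and connected, with $N\to\infty$ vertices and $m$ edges. The walk length $k=k_n$ depends on $n$. Constants $C$ do not depend on $n$ and may change from line to line.

\subsection{Graphons}

A graphon is a symmetric measurable function $U:\Omega^2\to[0,1]$ on a standard probability space. To sample from it, take independent points $\omega^1,\dots,\omega^r$ and join each pair $a<b$ independently with probability $U(\omega^a,\omega^b)$. We write $U_n\to U$ if these random graphs converge in law for each $r$. Graphons with the same sampling laws are \textit{equivalent}.

We use three standard facts \citep{Lovasz}. Graphons close in cut norm have close sampling laws. Convergence to a constant implies convergence in cut norm. Equivalent graphons have pull-backs to a common probability space that agree almost everywhere.

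\subsection{Walk graphs}

Let $\pi_n(v)=\deg v/2m$ be the stationary distribution of simple random walk on $G_n$.

\begin{definition}[\bf Walk graph]
The vertices of $L_k(G_n)$ are the walks $(v_0,\dots,v_k)$, each weighted by its probability under the stationary simple random walk. Two walks are adjacent if they share a vertex. The density $\rho_n(k)$ is the probability that two independent stationary walks of length $k$ share a vertex. The walk graphs are \textbf{dense} if $\liminf\rho_n(k_n)>0$.
\end{definition}

We identify $L_k(G_n)$ with the graphon that indicates whether two walks share a vertex. If $G_n$ is regular, all weights are equal. They are also equal when $k=1$, and $L_1(G_n)$ is the line graph with each vertex doubled.

Let $0=\lambda_0<\lambda_1\le\dots\le2$ be the eigenvalues of the identity minus the transition matrix. Let $\phi_0^n=1,\phi_1^n,\dots$ be real eigenfunctions, orthonormal in $L^2(\pi_n)$. Unless stated otherwise, $X,Y,X^1,X^2,\dots$ are independent stationary walks in continuous time that jump at rate $k$. Their transition density with respect to $\pi_n$ is
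\[
h^n_t(x,y)=\sum_je^{-\mu^n_jt}\phi^n_j(x)\phi^n_j(y),\qquad\mu_j^n=k\lambda_j .
\]
We write $X(I)$, or $X[s,t]$, for the set of vertices visited in a time interval.

\subsection{Intersection local time}

\begin{definition}[\bf Admissible space]
An admissible space $\X$ is a compact metric space with a continuous transitive action of a compact group, an invariant probability measure $\pi$, and invariant Markov transition densities
\[
h_t(x,y)=\sum_je^{-\mu_jt}\phi_j(x)\phi_j(y),\qquad 0=\mu_0\le\mu_1\le\cdots,\qquad\sum_j(1+\mu_j)^{-2}<\infty .
\]
Here $\phi_0=1,\phi_1,\dots$ is a finite or infinite orthonormal family of real continuous functions that separates points.
\end{definition}

A flat torus $\R^d/\Lambda$ with standard Brownian motion is admissible exactly when $d\le3$. We regard a point as the torus of dimension zero.

Let $\omega$ be the stationary process with densities $h_t$. It is continuous in probability, since $\E(\phi_j(\omega_t)-\phi_j(\omega_0))^2=2(1-e^{-\mu_jt})$. So it has a measurable version, which we use. Its semigroup tends strongly to the identity in $L^2(\pi)$, so the $\phi_j$ form a basis. Put
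\begin{gather*}
Q(u)=\sum_j(1+u\mu_j)^{-2},\qquad B(u)=\sum_j\Bigl(\int_0^ue^{-\mu_js}ds\Bigr)^2,\\
\Gamma_u=\int_0^uh_t\,dt,\qquad g(\mu)=\int_0^1\!\!\int_0^1e^{-\mu|s-t|}ds\,dt .
\end{gather*}
Then $g(\mu)\le\min(1,2/\mu)\le3/(1+\mu)$. As $h_t(x,x)$ does not depend on $x$,
\begin{equation}\label{eq:B}
\int\Gamma_u(x,y)^2\,\pi(dy)=B(u)\ \text{ for all }x,\qquad u^2Q(u)\le B(u)\le4u^2Q(u).
\end{equation}
The variables $\xi_j(\omega)=\int_0^1\phi_j(\omega_t)dt$ are orthogonal, with $\E\xi_j^2=g(\mu_j)$.

\begin{definition}\label{def:U}
The \textbf{intersection local time} of independent copies $\omega,\omega'$ is the $L^2$ limit
\[
\ell(\omega,\omega')=\sum_j\xi_j(\omega)\xi_j(\omega')=\lim_{\ep\to0}\ell_\ep,\qquad\ell_\ep=\int_0^1\!\!\int_0^1h_\ep(\omega_s,\omega'_t)\,ds\,dt\ge0 .
\]
For $c\in[0,\infty]$ let $U_{\X,c}=1-e^{-c\ell}$, where $\infty\cdot0=0$. This is a graphon on path space.
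\end{definition}

We write $\ell(I\times J)$ for the same quantity over other time intervals. By orthogonality,
\begin{equation}\label{eq:two}
\E\,\ell([0,u]^2)=u^2,\qquad\E\,\ell([0,u]^2)^2\le9u^4Q(u).
\end{equation}

A \textit{pattern} is a list of pairs $a_i<b_i$, $1\le i\le q$, with repetitions allowed. A point $z=(s_i,t_i)_{i\le q}\in[0,1]^{2q}$ gives the time $s_i$ to the index $a_i$ and the time $t_i$ to $b_i$. It is \textit{separated} if no index receives the same time twice. For separated $z$ let
\[
\Psi(z)=\int_{\X^q}\prod h_{u'-u}(x_i,x_{i'})\,d\pi^q(x).
\]
The product is over all indices $a$ and all consecutive times $u<u'$ given to $a$, where $i,i'$ are the entries that give them.

\begin{lemma}\label{lem:moments}
For every pattern, $\E\prod_i\ell(\omega^{a_i},\omega^{b_i})=\int\Psi(z)\,dz$. Also $\E\ell^q\le(q!)^2B(1)^q$.
\end{lemma}
\begin{proof}
Let $f_l$ be the joint density of $(\omega_{t_1},\dots,\omega_{t_l})$, integrated over $[0,1]^l$. Ordering the times bounds $f_l$ by a sum of $l!$ products of $l-1$ kernels $\Gamma_1$. Hence $\|f_l\|_2\le l!B(1)^{(l-1)/2}$ by \eqref{eq:B}. We have $\int\Psi=\int\prod_af_{l_a}\,d\pi^q$, where the factor for $a$ takes the $l_a$ arguments $x_i$ with $a\in\{a_i,b_i\}$. Every variable occurs in exactly two factors. So repeated Cauchy--Schwarz bounds any such integral by the product of the $L^2$ norms of its factors.

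The moment $\E\prod_i\ell_{2\ep}(\omega^{a_i},\omega^{b_i})$ is the same integral, with each $f_l$ smoothed by $h_\ep$ in every variable. Smoothing contracts $L^2$ and tends strongly to the identity. Thus these moments tend to $\int\Psi$, and $\E\ell_\ep^q\le(q!)^2B(1)^q$ for all $q$. The latter bounds give the uniform integrability needed to let $\ep\to0$.
\end{proof}

\subsection{Related work}

\subsubsection{Limits of sparse graphs and intersection graphs}
The line graph approach is continued in \citet{KO25} and \citet{HR26}. Limits of interval and circular-arc graphs were studied by \citet{DHJ}. Graphex limits are degenerate when degrees are bounded \citep{BCCV}. Local limits \citep{BS} see different information from walk graphs: our examples in Lemma~\ref{lem:occur} have the same local limit for all tori of a given dimension and all $c$.

\subsubsection{Intersections of random walks}
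The closest earlier result is that of \citet{PSSS}. For transitive reversible chains, the expected intersection time has order $(\sum_{j\ge1}\lambda_j^{-2})^{1/2}$. Lemmas~\ref{lem:transfer} and \ref{lem:order} are their argument in continuous time, and the second moment bound it uses goes back to \citet{LGR}. Our contribution is the identification of the limits.

Brownian intersection local time is classical \citep{GHR,Chen}, and \citet{LeGall} obtained it as a limit of intersection counts on lattices. The subadditivity argument in Lemma~\ref{lem:holder} is also standard \citep{Chen}. Cutting walks into nearly independent pieces is used for loop-erased walks in high dimension by \citet{PR} and in dimension four by \citet{Schw}. The parameters $\theta_i$ of Section~\ref{sec:exp} are those of the birthday problem of \citet{CP}.

\subsubsection{Tori as limits of transitive graphs}
\citet{Gel} showed, using a theorem of Turing, that a compact manifold approximable by finite homogeneous metric spaces is a torus. \citet{BFT} proved subsequential convergence to Finsler tori for transitive graphs whose size is polynomial in their diameter. We apply Gelander's idea to a spectral embedding in the sense of \citet{BBG}. Density of the walk graphs supplies compactness, so no diameter assumption is needed. We also use the following theorem, whose cases $d\le2$ are classical.

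\begin{theorem}[\citealp{Schiemann}]\label{thm:schiemann}
Flat tori of dimension at most three with the same Laplace spectrum, counted with multiplicity, are isometric.
\end{theorem}

\section{Sparse graphs with dense walk graphs}\label{sec:dense}

\subsection{Every connected sequence can be made dense}

Fix sets $S_n\subseteq V(G_n)$. We take $S_n=V(G_n)$ except in Section~\ref{sec:exp}. Put
\[
p_n(u)=P\bigl(X[0,u]\cap Y[0,u]\cap S_n\ne\emptyset\bigr),\qquad U_n(X,Y)=\one\{X[0,1]\cap Y[0,1]\cap S_n\ne\emptyset\}.
\]

\begin{lemma}\label{lem:mono}
The ratios $p_n(u)/u^2$ and $\rho_n(l)/(l+1)^2$ are non-increasing in $u$ and $l$. If $k\to\infty$ and $S_n=V(G_n)$, then $L_k(G_n)$ and $U_n$ have the same limits.
\end{lemma}
\begin{proof}
Fix a set $A$. By stationarity, the probability that $X$ first visits $A$ in $(t,t+s]$ is non-increasing in $t$. So $P(X[0,t]\cap A\neq\emptyset)$ is concave, and its ratio to $t$ is non-increasing. Apply this to each walk in turn. The discrete case is the same.

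If $k\to\infty$, then with probability $1-o(1)$ the trace of the first $k$ jumps lies between $X[0,1-\ep]$ and $X[0,1+\ep]$. The first part gives $p_n(1+\ep)-p_n(1-\ep)\le4\ep$. Hence the two adjacency indicators agree with probability $1-o(1)$.
\end{proof}

\begin{proposition}
Suppose the line graphs of $\{G_n\}_n$ converge to zero. For every $\rho\in(0,1)$ there are $k_n\to\infty$ with $\rho_n(k_n)\to\rho$.
\end{proposition}
\begin{proof}
By connectedness there is a least $k_n$ with $\rho_n(k_n)\ge\rho$. As $\rho_n(1)\to0$, Lemma~\ref{lem:mono} gives $k_n\to\infty$ and $\rho_n(k_n)\le(1+1/k_n)^2\rho$.
\end{proof}

\subsection{A criterion for convergence}

Pass to a subsequence on which the monotone functions $p_n$ converge pointwise to some $p$. By Lemma~\ref{lem:mono}, the limit
\begin{equation}\label{eq:c}
c=\lim_{\delta\to0}p(\delta)/\delta^2=\sup_\delta p(\delta)/\delta^2\in[0,\infty]
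\end{equation}
exists. For half-open dyadic intervals $I,J\subseteq[0,1)$, let $E_n^{ab}(I,J)$ be the event $X^a(I)\cap X^b(J)\cap S_n\neq\emptyset$. Given a pattern and a dyadic cube $R=\prod_iI_i\times J_i$, put $E_n(R)=\bigcap_iE_n^{a_ib_i}(I_i,J_i)$. Call $R$ separated if every point of its closure is separated. Let $z_R$ be its centre.

\begin{lemma}\label{lem:poisson}
Let $\X$ be admissible and $c<\infty$. Suppose the following hold.
\begin{enumerate}
\item[(a)] For $b,b'\ne a$ and dyadic $J,J'$, with disjoint closures if $b=b'$,
\[
\limsup_nP\bigl(E_n^{ab}(I,J)\cap E_n^{ab'}(I,J')\bigr)\le C_{J,J'}|I|^2\quad\text{for all dyadic }I.
\]
\item[(b)] For every pattern and separated cube $R$, uniformly over its dyadic subcubes $R'$ of side $\delta\to0$,
\[
\limsup_n\bigl|P(E_n(R'))-p(\delta)^q\Psi(z_{R'})\bigr|=o(\delta^{2q}).
\]
\end{enumerate}
Then $U_n\to U_{\X,c}$.
\end{lemma}
\begin{proof}
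Take any subsequential limit in law of the countable family of indicators of the $E_n^{ab}(I,J)$. For a pair $a<b$, call a dyadic square \textit{marked} if its limiting indicator is one. A square is marked exactly when one of its four children is. So the number of marked squares of side $\delta$ increases as $\delta\to0$, and its mean $p(\delta)/\delta^2$ tends to $c$. There are therefore finitely many infinite nested chains of marked squares. The mean number through a given square of side $\delta$ is $c\delta^2$.

Each chain shrinks to a point, and almost surely none of these points has a dyadic rational coordinate. Thus the chains correspond to the points of a finite set $Z^{ab}$, and a square is marked exactly when it meets $Z^{ab}$. In particular, $a$ and $b$ are adjacent in the limit exactly when $Z^{ab}\neq\emptyset$.

Sum (a) over all $I$ of length $\delta$ and let $\delta\to0$, for each of the countably many $J,J'$. This shows that almost surely no two points, taken from different sets or distinct in the same set, give the same time to the same walk. Fix a pattern in which the pair $(a,b)$ occurs $q_{ab}$ times. The number of separated tuples in $\prod_iZ^{a_ib_i}$ is then the product of falling factorials $\prod_{a<b}(|Z^{ab}|)_{q_{ab}}$.

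In a separated cube $R$, the number of subcubes with all $q$ squares marked increases to the number of tuples in $R$. By (b) and monotone convergence, that number has mean $c^q\int_R\Psi$. The maximal separated cubes partition the separated points of $[0,1)^{2q}$. Lemma~\ref{lem:moments} now gives
\[
\E\prod_{a<b}(|Z^{ab}|)_{q_{ab}}=c^q\int\Psi=\E\prod_{a<b}\bigl(c\,\ell(\omega^a,\omega^b)\bigr)^{q_{ab}} .
\]
So the $|Z^{ab}|$ have the mixed moments of variables which, given the paths $\omega^a$, are independent Poisson with means $c\,\ell(\omega^a,\omega^b)$. By Lemma~\ref{lem:moments}, their $q$th moments are at most $C^q(2q)!$. Their square roots, given independent fair signs, thus have finite exponential moments near zero. Hence the mixed moments determine the joint law. A Poisson variable of mean $c\ell$ is non-zero with probability $1-e^{-c\ell}$, which completes the proof.
\end{proof}

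\section{Vertex-transitive graphs}\label{sec:trans}

In this section $G_n$ is vertex-transitive, of any degree. With the densities $h^n_t$ it is itself admissible. We write $Q_n,B_n,\ell_n$ for the associated quantities, so that
\[
\ell_n(I\times J)=N\int_I\int_J\one\{X_s=Y_t\}\,dt\,ds.
\]

\subsection{When the walk graphs are dense}

For walks started at $x$ and $y$ we have
\begin{equation}\label{eq:fixed}
\E_{x,y}\ell_n([0,u]^2)\le\E_{x,x}\ell_n([0,u]^2)=B_n(u),\qquad\E_{x,y}\ell_n([0,u]^2)^2\le4B_n(u)^2 .
\end{equation}
Indeed, the first moment is $\langle\Gamma_u(x,\cdot),\Gamma_u(y,\cdot)\rangle$. The second is at most $\langle f_x,f_y\rangle$, where $f_x(v,w)=\Gamma_u(x,v)\Gamma_u(v,w)+\Gamma_u(x,w)\Gamma_u(w,v)$. By \eqref{eq:B}, $\|f_x\|_2\le2B_n(u)$.

\begin{lemma}\label{lem:transfer}
If $0<\ep<1$ and $P_{x,x}(\ell_n([0,\delta]^2)\le\eta)\le\ep^2$, then for every $u>0$,
\[
P\bigl(\ell_n([0,u+\delta]^2)>\eta\bigr)\ge(1-\ep)^2p_n(u).
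\]
\end{lemma}
\begin{proof}
Given $X$, run an independent walk from $X_s$ for time $\delta$. Call $s$ \textit{good} if its intersection local time with $X|_{[s,s+\delta]}$ exceeds $\eta$ with conditional probability at least $1-\ep$. Given $Y$, the first time $T$ at which $X$ hits $Y[0,u]$ is a stopping time. By the strong Markov property and Markov's inequality, $P(T\le u,\ T\text{ good})\ge(1-\ep)p_n(u)$. On this event, $Y$ hits $\{X_s:s\le u,\ s\text{ good}\}$ by time $u$. Now condition on $X$ and apply the strong Markov property to $Y$ at its first visit to that set.
\end{proof}

\begin{lemma}\label{lem:order}
For all $u>0$, we have $1/(9Q_n(u))\le p_n(u)\le2^{13}/Q_n(u)$.
\end{lemma}
\begin{proof}
The lower bound is the second moment method with \eqref{eq:two}. By \eqref{eq:fixed} and the Paley--Zygmund inequality, Lemma~\ref{lem:transfer} applies with $\delta=u$, $\eta=B_n(u)/2$ and $\ep^2=15/16$. Markov's inequality gives $2^{-10}p_n(u)\le8u^2/B_n(u)\le8/Q_n(u)$.
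\end{proof}

The next lemma shows that intersections are not concentrated on rare pieces of a walk.

\begin{lemma}\label{lem:holder}
Let $\mathcal R$ be a random vertex set with automorphism-invariant law. Put $\kappa(A)=P(\mathcal R\cap A\ne\emptyset)$ and $\Xi=\kappa(X[0,\delta])$. Then $\E\Xi^2\le24(\E\Xi)^2$.
\end{lemma}
\begin{proof}
The law of $\Xi$ does not depend on the starting vertex. Assume $x=2\E\Xi>0$ and let $T=\inf\{t:\kappa(X[0,t])>x\}$. Then $P(T\le\delta)\le P(\Xi\ge x)\le1/2$. If $T>\delta$ then $\Xi\le x$. Otherwise $\Xi\le x+\kappa(X[T,T+\delta])$ by subadditivity. The strong Markov property gives $P(\Xi>jx)\le2^{-j}$ by induction. Hence $\E\Xi^2\le x^2\sum_{j\ge0}(2j+1)2^{-j}=6x^2$.
\end{proof}

\subsection{The limiting space}

\begin{lemma}\label{lem:space}
Suppose $Q_n(1)$ is bounded. Along a subsequence there are an admissible space $\X$ inside a compact metric space $\mathbb S$, maps $\Phi_n:V(G_n)\to\mathbb S$, and a number $\sigma\ge0$ with these properties.
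\begin{enumerate}
\item[(i)] $\mu_j^n\to\mu_j$ for the indices $j$ of $\X$, and $\mu^n_j\to\infty$ for all other $j$. For $u>0$, $Q_n(u)\to Q(u)+\sigma/u^2$.
\item[(ii)] The image of $\pi_n$ tends weakly to $\pi$. The $\phi_j$ and $h_t$ extend continuously to $\mathbb S$, and $\phi_j^n=\phi_j\circ\Phi_n$ for large $n$. Also $h_t^n(x,y)-h_t(\Phi_nx,\Phi_ny)\to0$ uniformly in $x,y$ and $t\in[\ep,1]$.
\item[(iii)] $\lim_{\delta\to0}\limsup_nP(\operatorname{diam}\Phi_n(X[0,\delta])>\eta)=0$ for every $\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the subsequence so that $Q_n(1)$ converges and every $\mu_j^n$ has a limit $\mu_j\in[0,\infty]$. Keep the indices with $\mu_j<\infty$. By Fatou's lemma, $\sigma=\lim Q_n(1)-\sum_j(1+\mu_j)^{-2}\ge0$. Since $(1+\mu)^2/(1+u\mu)^2\to u^{-2}$ as $\mu\to\infty$, we get (i).

For each finite value $\mu$ that occurs, the block $J_\mu=\{j:\mu_j=\mu\}$ is finite. For large $n$, the functions $\phi_j^n$ with $j\in J_\mu$ span a sum of eigenspaces. The map $\Phi_{n,\mu}=(\phi_j^n)_{j\in J_\mu}$ is therefore equivariant for an orthogonal representation of $\operatorname{Aut}(G_n)$. By transitivity, its values lie on the sphere of radius $|J_\mu|^{1/2}$. For the finitely many other $n$, use a constant map into this sphere and the trivial representation.

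Let $\mathbb S$ be the product of these spheres and $\Phi_n=(\Phi_{n,\mu})_\mu$. Let $K_n$ be the image of $\operatorname{Aut}(G_n)$ in the product of the orthogonal groups. Along a further subsequence, $\Phi_n(V(G_n))\to\X$ and $K_n\to K$ in Hausdorff distance, and the image of $\pi_n$ tends to a measure $\pi$. Then $K$ is a compact group that acts transitively on $\X$ and preserves $\pi$. The coordinates $\phi_j$ are orthonormal and separate points.

The series $h_t=\sum_je^{-\mu_jt}\phi_j\otimes\phi_j$ is $K$-invariant and converges uniformly on $[\ep,\infty)\times\mathbb S^2$. By transitivity and Cauchy--Schwarz, for $t\ge\ep$ the eigenvalues above $L$ contribute to $|h^n_t(x,y)|$ at most
\[
\sum_{\mu_j^n>L}e^{-\ep\mu_j^n}\le Q_n(1)\sup_{\mu>L}(1+\mu)^2e^{-\ep\mu}.
\]
This proves (ii). It follows that $h_t\ge0$ on $\X^2$, and orthonormality shows that the $h_t$ are transition densities.

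Finally, $e^{\mu_j^nt}\phi^n_j(X_t)-\phi^n_j(X_0)$ is a martingale with variance $e^{2\mu_j^nt}-1$. Doob's inequality for each coordinate gives (iii).
\end{proof}

\subsection{The limiting graphon}

\begin{theorem}\label{thm:trans}
Let $\{G_n\}_n$ be vertex-transitive. Its walk graphs are dense if and only if $\sum_j(1+k\lambda_j)^{-2}$ is bounded. In that case, along any subsequence as in Lemma~\ref{lem:space} on which $p_n$ converges,
\[
L_k(G_n)\to U_{\X,c},\qquad\frac1{9\sigma}\le c\le\frac{2^{13}}\sigma ,
\]
where $c$ is given by \eqref{eq:c}. In particular, $c=\infty$ exactly when $\sigma=0$.
\end{theorem}
\begin{proof}
Either condition in the first assertion forces $k\to\infty$, because $\rho_n(k)\le(k+1)^2/N$ and $Q_n(1)\ge N/(1+2k)^2$. The assertion then follows from Lemmas~\ref{lem:mono} and \ref{lem:order}. By dominated convergence, $\delta^2Q(\delta)\to0$ as $\delta\to0$. So Lemmas~\ref{lem:order} and \ref{lem:space}(i) give the bounds on $c$. It remains to show $U_n\to U_{\X,c}$.

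\textit{Case 1: $\sigma>0$.} We verify the conditions of Lemma~\ref{lem:poisson}. If $b\ne b'$, the pieces $X^b|_J$ and $X^{b'}|_{J'}$ are independent. If $b=b'$, their joint law has bounded density with respect to independent pieces, by Lemma~\ref{lem:space}(ii). So the probability in (a) is at most $C\,\E\Xi^2$, with $\mathcal R=Y[0,1]$ and $\delta=|I|$ in Lemma~\ref{lem:holder}. A union bound gives $\E\Xi\le p_n(\delta)/\delta\le c\delta+o(1)$. This proves (a).

For (b), consider the $2q$ pieces of walks over the intervals of $R'$. With respect to independent stationary pieces, their law has density $\prod h^n_v(y,y')$. There is one factor for each two consecutive pieces of the same walk. Here $y$ ends the first piece, $y'$ starts the second, and the gap $v$ is bounded below in terms of $R$. Hence
\begin{equation}\label{eq:star}
P(E_n(R'))=p_n(\delta)^q\,\E^*\prod h^n_v(y,y'),
\end{equation}
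where under $P^*$ the $q$ pairs of pieces are independent, and each pair is conditioned to meet.

Let $x_i$ be the first vertex of the first piece of pair $i$ that lies on the second. Under $P^*$ the $x_i$ are independent, and they are uniform by transitivity. Let $F$ be the event that the image of a given piece under $\Phi_n$ has diameter above $\eta$. Lemma~\ref{lem:holder} with $\mathcal R=Y[0,\delta]$ gives
\[
P^*(F)=\E[\Xi\one_F]/\E\Xi\le\sqrt{24P(F)} .
\]
By Lemma~\ref{lem:space}(iii), this vanishes as $n\to\infty$ and then $\delta\to0$. By (ii) and uniform continuity of $h$, we may therefore replace the four endpoints of pair $i$ in \eqref{eq:star} by $x_i$, and the gaps by those of $z_{R'}$. The expectation becomes $\Psi(z_{R'})$, with an error that vanishes in the same limit, uniformly in $R'$. This proves (b).

\textit{Case 2: $\sigma=0$.} Expand $\ell_n=\sum_j\xi_j^n(X)\xi_j^n(Y)$. The terms with $\mu_j^n>L$ have total squared $L^2$ norm at most $9\sum_{\mu_j^n>L}(1+\mu_j^n)^{-2}$. As $\sigma=0$, this vanishes when $n\to\infty$ and then $L\to\infty$. The other $\xi_j^n$ are bounded, and their mixed moments converge by Lemma~\ref{lem:space}(ii). Hence the variables $\ell_n(X^a,X^b)$ converge jointly in law to the $\ell(\omega^a,\omega^b)$. Since $\ell_n>0$ implies $U_n=1$, it suffices to prove
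\begin{equation}\label{eq:graze}
\lim_{\eta\to0}\limsup_nP(U_n=1,\ \ell_n\le\eta)=0 .
\end{equation}

Start both walks at $x$. For $u\le1$, let $D_{t,u}$ be the conditional mean of $\ell_n([t,t+u]^2)$ given both walks up to time $t$. By \eqref{eq:fixed} and the spectral expansion, $D_{t,u}\le B_n(u)$ and
\[
\E_{x,x}[B_n(u)-D_{t,u}]\le w_n(t):=4\sum_j(1+\mu_j^n)^{-2}(1-e^{-2t\mu_j^n}).
\]
As $\sigma=0$, we have $\lim_{t\to0}\lim_nw_n(t)=0$.

Fix $\delta\in(0,1)$ and $M$. Choose $\delta=t_M>\dots>t_0>0$ successively, with $t_{i-1}\le t_i/2$ and $\lim_nw_n(t_{i-1})<t_i^2/(8M^2)$. Put $u_i=t_i-t_{i-1}$, so that $B_n(u_i)\ge t_i^2/4$. For large $n$, Markov's inequality gives $D_{t_{i-1},u_i}\ge B_n(u_i)/2$ except with probability $M^{-2}$. On that event, \eqref{eq:fixed} and Paley--Zygmund give $\ell_n([t_{i-1},t_i]^2)>B_n(u_i)/4$ with conditional probability at least $1/64$. Therefore
\[
P_{x,x}\bigl(\ell_n([0,\delta]^2)\le t_1^2/16\bigr)\le(63/64)^M+1/M .
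\]
Given $\ep$, choose $M$ to make this at most $\ep^2$. For stationary walks, Lemmas~\ref{lem:transfer} and \ref{lem:mono} now give $P(\ell_n>t_1^2/16)\ge(1-\ep)^2(1-\delta)^2p_n(1)$. As $\ep$ and $\delta$ are arbitrary, \eqref{eq:graze} follows.
\end{proof}

\begin{corollary}\label{cor:time}
Let $\tau_n$ be the first time at which the traces of two independent stationary discrete-time walks meet. Along a subsequence as in Theorem~\ref{thm:trans}, for every $t>0$,
\[
P(\tau_n>tk)\to\E\exp\bigl(-c\,\ell([0,t]^2)\bigr).
\]
\end{corollary}
\begin{proof}
Replacing $k$ by $\lfloor tk\rfloor$ speeds up $\omega$ by the factor $t$. It replaces $c$ by $t^2c$ and $\ell$ by $t^{-2}\ell([0,t]^2)$.
\end{proof}

\section{Bounded degree graphs and flat tori}\label{sec:tori}

\subsection{Only tori of dimension at most three occur}

\begin{lemma}\label{lem:torus}
If the degrees are bounded, the space $\X$ constructed in Lemma~\ref{lem:space} is a flat torus of dimension at most three, and $\omega$ is Brownian motion.
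\end{lemma}
\begin{proof}
\textit{The space is a group.} The mean of $|\Phi_{n,\mu}(x)-\Phi_{n,\mu}(y)|^2$ over edges $xy$ is $2\sum_{j\in J_\mu}\mu_j^n/k$. This quantity is constant on each orbit of edges, and every orbit has at least $N/2$ edges. So on every edge,
\begin{equation}\label{eq:step}
|\Phi_{n,\mu}(x)-\Phi_{n,\mu}(y)|^2\le C_\mu/k .
\end{equation}
As $G_n$ is connected and $k\to\infty$, the space $\X$ is connected.

Jordan's theorem says that finite subgroups of a fixed orthogonal group have abelian subgroups of bounded index. The projection of $K$ to finitely many blocks is a Hausdorff limit of such finite groups. It thus has a closed abelian subgroup of finite index, and so an abelian identity component. Hence the identity component $K^0$ of $K$ is abelian. The space of $K^0$-orbits in $\X$ is connected, and is a homogeneous space of the profinite group $K/K^0$. It is therefore a point. So $\X$ is a quotient of $K^0$, that is, a compact connected abelian group, and $\pi$ is its Haar measure.

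\textit{The eigenvalues form a quadratic form.} The complex span of each block is translation invariant, so it is spanned by characters. As the $\phi_j$ form a basis, every character $\chi$ lies in the span of one block. Let $\psi(\chi)$ be the value $\mu$ of that block. Then $\E\chi(\omega_t-\omega_0)=e^{-t\psi(\chi)}$.

By \eqref{eq:step}, the martingale $\phi_j^n(X_t)-\phi_j^n(X_0)+\mu_j^n\int_0^t\phi_j^n(X_s)ds$ has quadratic variation at most $C/k$ times a Poisson variable of mean $kt$. The Burkholder--Davis--Gundy inequality bounds its fourth moment by $C(t^2+t/k)$. In the limit we get $\E(\phi_j(\omega_t)-\phi_j(\omega_0))^4=O(t^2)$. Hence $\E|\chi(\omega_t-\omega_0)-1|^4=O(t^2)$ for every $\chi$.

Write $\chi(\omega_t-\omega_0)=e^{i\alpha}$ and $\chi'(\omega_t-\omega_0)=e^{i\beta}$. The function $f=1-\cos$ satisfies
\[
f(\alpha+\beta)+f(\alpha-\beta)-2f(\alpha)-2f(\beta)=-2f(\alpha)f(\beta).
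\]
The right side has mean $O(t^2)$. Dividing the means by $t$ and letting $t\to0$ gives, in additive notation,
\[
\psi(\chi+\chi')+\psi(\chi-\chi')=2\psi(\chi)+2\psi(\chi').
\]
So $\psi$ is a non-negative quadratic form on the dual group $\widehat\X$, which is torsion-free because $\X$ is connected.

\textit{The dual group is a lattice.} We know that $\sum_\chi(1+\psi(\chi))^{-2}<\infty$. Since $\sum_{z\in\Z^4}(1+C|z|^2)^{-2}=\infty$, the group $\widehat\X$ has rank $d\le3$. So we may take $\Z^d\subseteq\widehat\X\subseteq\mathbb Q^d$ and extend $\psi$ to $\R^d$. If $\psi$ were degenerate, the symmetric convex set $\{\psi\le1\}$ would have infinite volume. By Minkowski's theorem it would contain infinitely many points of $\Z^d$, contrary to summability. So $\psi$ is positive definite. Summability then makes $\widehat\X$ discrete, and hence a lattice.

Choose coordinates in which the characters are $e^{i\langle z,\cdot\rangle}$ and $\psi(z)=|z|^2/2$. Then $\X$ is a flat torus and $h_t$ is its Brownian transition density.
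\end{proof}

Bounded degree was used only for \eqref{eq:step}. So the lemma also holds for graphs of any degree that are both vertex- and edge-transitive.

\subsection{Every torus and every constant occur}

\begin{lemma}\label{lem:occur}
Let $\T=\R^d/\Lambda$ with $0\le d\le3$, and let $c\in(0,\infty]$. Then $U_{\T,c}$ is a limit of walk graphs of Cayley graphs of degree $2(d+5)$.
\end{lemma}
\begin{proof}
Put $D=d+5$ and let $k\to\infty$. Multiply a basis of $\Lambda$ by $\sqrt{k/D}$ and round it, to obtain a lattice $\Lambda_n\subseteq\Z^d$. Take $M\to\infty$ with $M=o(\sqrt k)$. Let $\mathcal L=\Lambda_n\times M\Z^5$, and let $G_n=\Z^D/\mathcal L$ with nearest-neighbour edges. Then $N\sim C_0k^{d/2}M^5$ for a constant $C_0>0$.

A character $e^{i\langle\vartheta,\cdot\rangle}$ has eigenvalue $\mu=(k/D)\sum_i(1-\cos\vartheta_i)$. If it is non-trivial on the last five coordinates, then $\mu\ge k/(CM^2)\to\infty$. Otherwise write its shortest representative as $\vartheta=z\sqrt{D/k}$. Then $z$ lies in a lattice tending to the character lattice of $\T$. We have $\mu\ge|z|^2/C$, and $\mu=|z|^2/2+o(1)$ for bounded $z$. So the finite limiting eigenvalues are those of $\T$. Whenever the walk graphs are dense, Lemma~\ref{lem:torus} and Theorem~\ref{thm:schiemann} thus give $\X=\T$. Moreover, $\sigma\le\limsup CNM^4/k^2$.

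For $c=\infty$ take $M=\lceil\log k\rceil$. Then $Q_n(1)$ is bounded and $\sigma=0$, as required.

For $c<\infty$, let $\beta>0$ and choose $M$ of order $k^{(4-d)/10}$ so that $k^2/N\to\beta$. Let $A_l,A'_l$ be the traces of independent $l$-step walks from the origin of $\Z^D$. As the starting points in $G_n$ are uniform, $N\rho_n(l)$ is the mean size of the image of the difference set $A_l-A'_l$ in $G_n$.

Put $f(l)=\E|A_l-A'_l|$. Cutting the walks into pieces gives $f(l)\le\lceil l/l_0\rceil^2f(l_0)$. So $f(l)/l^2$ tends to a limit $\alpha$ that depends only on $D$. Two time pairs $(s,t)$ and $(s',t')$ give points of $A_l-A'_l$ whose difference has the law of a simple random walk $W_u$ at time $u=|s-s'|+|t-t'|$. For each $u$ there are $O(l^2(u+1))$ such quadruples. We use the standard bound
\[
P(W_u=x)\le Cu^{-D/2}e^{-|x|^2/(Cu)},\qquad u\ge1 .
\]
As $D\ge5$, the mean number of quadruples giving equal points is $O(l^2)$. Cauchy--Schwarz and Jensen's inequality then give $f(l)\ge l^4/O(l^2)$, so $\alpha>0$.

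For $u\le2k$ we have $\sum_{x\in\mathcal L\setminus\{0\}}e^{-|x|^2/(Cu)}\le C'u^{5/2}M^{-5}$. For $u\ge M^2$ this follows by factoring the sum over $\Lambda_n\times M\Z^5$. For $u<M^2$ it holds because the points of $\mathcal L$ are at least $M$ apart. Hence $P(W_u\in\mathcal L\setminus\{0\})\le CM^{-5}u^{-d/2}$. For $l=\lfloor\delta k\rfloor$ with $\delta\le1$, projecting to $G_n$ therefore reduces the mean size of $A_l-A_l'$ by at most
\[
Cl^2M^{-5}\sum_{1\le u\le2l}u^{1-d/2}\le Cl^2\delta^{2-d/2}.
\]
Thus $p(\delta)=\beta\delta^2(\alpha+O(\delta^{1/2}))$ along any convergent subsequence. The walk graphs are dense, and the constant \eqref{eq:c} equals $\alpha\beta$. Take $\beta=c/\alpha$.
\end{proof}

\subsection{The graphon determines the torus}

We need two facts about stationary Brownian motion $\omega$ on a torus of dimension $d\le3$. Let $P$ be its law on $C([0,1],\T)$. For compact $A$ and a finite measure $\nu$ on $\T$, put
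\[
\kappa(A)=P(\omega[0,1]\cap A\ne\emptyset),\qquad P_\nu=\int_0^1\!\!\int P(\,\cdot\mid\omega_t=x)\,\nu(dx)\,dt .
\]

\begin{lemma}\label{lem:bm}
\begin{enumerate}
\item[(i)] Almost surely, $\ell(\omega,\omega')>0$ if and only if the two traces meet.
\item[(ii)] Suppose $0<\kappa(A)\to0$. The law of $\omega$ conditioned to meet $A$ is then within $o(1)$ of $P_\nu$, in the bounded Lipschitz metric, for some probability measure $\nu$ on $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Disjoint traces have $\ell=0$. Brownian intersection local time is also defined from fixed starting points \citep[Chapter~2]{Chen}, and it satisfies \eqref{eq:fixed} by the same computation. So from a common start, $\ell([0,\delta]^2)>0$ with probability at least $1/4$ for every $\delta$. By Blumenthal's zero--one law, this probability is one.

Now repeat the proof of Lemma~\ref{lem:transfer} with $\eta=0$. In its last step, replace the good times by a compact subset carrying all but an arbitrarily small part of their mass under the conditional law of $T$ given $X$. As in Lemma~\ref{lem:mono}, this gives $P(\ell>0)\ge(1-\ep)^2(1-\delta)^2P(\text{the traces meet})$ for all $\ep,\delta\in(0,1)$.

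(ii) Let $\kappa_t=P(\omega[0,t]\cap A\neq\emptyset)$ and fix $M$. The transition density across a fixed gap is bounded. So the probability of visiting $A$ in each of two fixed disjoint closed intervals is $O(\kappa_1^2)$. For $t<1/M$, Bonferroni's inequality gives $\kappa_1\ge M\kappa_t-O(\kappa_1^2)$. Since $\kappa_t/t$ is non-increasing, it follows that $M\kappa_{1/M}/\kappa_1\to1$.

Divide $[0,1]$ into $M$ equal intervals. By the last limit, the conditioned law is within $o(1)$ in total variation of the following law: choose one interval uniformly, and condition on a visit to $A$ during it. Let $\nu$ be the law of the first point of $A$ visited in that interval. It does not depend on the interval.

The oscillation of the path from its first visit to the end of the interval is dominated by that of Brownian motion over time $1/M$. By reversibility, so is its oscillation from the start of the interval to its last visit. Outside the interval the path consists of two independent Brownian motions. It can therefore be coupled with a path of law $P_\nu$ so that their uniform distance tends to zero in probability as $M\to\infty$, uniformly in $A$.
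\end{proof}

\begin{lemma}\label{lem:ident}
If $U_{\T,c}$ and $U_{\T',c'}$ are equivalent, with $c,c'\in(0,\infty]$, then $c=c'$ and the tori are isometric.
\end{lemma}
\begin{proof}
We recover $c$ and the spectrum from $U=U_{\T,c}$ by constructions that are unchanged under pull-backs. Theorem~\ref{thm:schiemann} then recovers $\T$.

We have $c<\infty$ exactly when $U<1$ almost everywhere. In that case the kernel $-\log(1-U)=c\sum_j\xi_j\otimes\xi_j$ has non-zero eigenvalues $c\,g(\mu_j)$. As $g$ is strictly decreasing and $g(0)=1$, these determine $c$ and the $\mu_j$.

Let $c=\infty$. By Lemma~\ref{lem:bm}(i), the degree function of $U$ is $\Delta(\omega)=\kappa(\omega[0,1])$. It is almost surely positive, because $\ell(\omega,\cdot)$ has mean one. Its essential infimum is positive if $d\le1$. It is zero if $d\ge2$, since points are polar and the path can stay in a small ball. If $d=0$, the density of $U$ is one. On a circle of length $L$ it is $\E\min(1,(r+r')/L)$, where $r,r'$ are the lengths of two independent Brownian ranges in $\R$. This is below one and strictly decreasing in $L$. So it remains to treat $d\in\{2,3\}$.

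We use paths of small degree in place of points of $\T$. Consider the square-integrable functions of the form
\[
F=\int\frac{U(\omega,\cdot)}{\Delta(\omega)}\,\alpha(\omega)\,P(d\omega),
\]
where $\alpha$ is a probability density supported on $\{\Delta\le\eta\}$. Let $\mathcal C_\eta$ be their closure in $L^2(P)$, which is convex, and let $\mathcal C=\bigcap_{\eta>0}\mathcal C_\eta$. The laws $P_\nu$ of probability measures $\nu$ form a compact convex set. So by Lemma~\ref{lem:bm}(ii), every $F\in\mathcal C$ is the density of some $P_\nu$. The map $\nu\mapsto P_\nu$ is injective, because $\int\xi_j\,dP_\nu=g(\mu_j)\int\phi_j\,d\nu$.

Let $\varphi$ be a bounded probability density on $\T$. Then $P_{\varphi\pi}$ has density $\xi_\varphi=\int_0^1\varphi(\omega_t)dt$, and we claim that $\xi_\varphi\in\mathcal C$. Let $F_r$ correspond to a path that starts with law $\varphi\pi$ and is conditioned to stay within distance $r$ of its start. For each $\eta$, such paths have $\Delta\le\eta$ once $r$ is small. The proof of Lemma~\ref{lem:holder} applies to Brownian motion, with $\mathcal R$ a uniform translate of a fixed compact set. Averaging over the shape of the conditioned path gives $\|F_r\|_2\le\sqrt{24}\,\|\varphi\|_\infty$. Together with Lemma~\ref{lem:bm}(ii), this shows that $F_r\to\xi_\varphi$ weakly in $L^2$. Closed convex sets are weakly closed, so the claim holds.

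Let $\mathcal C_+$ be the cone generated by $\mathcal C$, and put
\[
\mathcal E=\{F:M+F,\ M-F\in\mathcal C_+\text{ for some constant }M\}.
\]
If $M\pm F$ correspond to measures $\nu_\pm$, then $\nu_++\nu_-=2M\pi$ by injectivity, so both have bounded densities. Thus $\varphi\mapsto\xi_\varphi$ is a linear bijection from $L^\infty(\pi)$ onto $\mathcal E$. It preserves constants and means, and $\varphi\ge0$ exactly when $\xi_\varphi\in\mathcal C_+$. The order determines positive parts and absolute values. Hence $U$ determines on $\mathcal E$ both of the quadratic forms
\[
\|\varphi\|_2^2=2\int_0^\infty\!\!\int(|\varphi|-t)_+\,d\pi\,dt\qquad\text{and}\qquad\E\xi_\varphi^2=\sum_jg(\mu_j)\langle\varphi,\phi_j\rangle^2 .
\]
The eigenvalues of the second form relative to the first are the $g(\mu_j)$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Up to equivalence, the non-zero limits of walk graphs of vertex-transitive graphs of bounded degree are exactly the graphons
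\[
U_{\T,c}=1-e^{-c\ell},\qquad\T\text{ a flat torus of dimension at most }3,\quad c\in(0,\infty].
\]
The graphon determines $c$, and determines $\T$ up to isometry. Each limit is attained by Cayley graphs of degree at most $16$.
\end{theorem}
\begin{proof}
A sequence with a non-zero limit is dense. So its limit has this form by Theorem~\ref{thm:trans} and Lemma~\ref{lem:torus}. The other assertions are Lemmas~\ref{lem:occur} and \ref{lem:ident}.
\end{proof}

For example, the cycle $C_n$ with $k\sim tn^2$ gives a circle of length $t^{-1/2}$ and $c=\infty$. The grids $(\Z/n\Z)^2$ and $(\Z/n\Z)^3$ with $k\sim tn^2$ give tori of dimension two and three, again with $c=\infty$. For $(\Z/n\Z)^4$ with $k$ of order $n^2\sqrt{\log n}$, the space $\X$ is a point and $\sigma>0$. Every subsequential limit is then a constant in $(0,1)$.

\section{Expanders with hubs}\label{sec:exp}

We now drop symmetry and allow any degrees. Order the vertices $v_1,v_2,\dots$ by decreasing degree, and put $s(S)=\sum_{v\in S}\pi_n(v)^2$. The square-degree property says that $s(V)$ is bounded below, where $V=V(G_n)$. For walk graphs the relevant quantity is $k^2s(V)$.

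\begin{theorem}\label{thm:exp}
Suppose $\lambda_1\ge\gamma>0$ for all $n$, and $k\to\infty$. The walk graphs are dense if and only if $\liminf k^2s(V)>0$, and they converge to $1$ if $k^2s(V)\to\infty$. Suppose instead that
\[
k\pi_n(v_i)\to\theta_i\quad(i\ge1),\qquad k^2s(V)\to\theta_0^2+\sum_{i\ge1}\theta_i^2<\infty .
\]
Then every subsequential limit has the form $U(A,A')=1-e^{-c}\one\{A\cap A'=\emptyset\}$, where $A$ is a random subset of $\mathbb N$ and
\[
\frac{\gamma^2\theta_0^2}4\le c\le\theta_0^2,\qquad\frac{\gamma\theta_i}{2+\gamma\theta_i}\le P(i\in A)\le\theta_i .
\]
\end{theorem}
\begin{proof}
Counting visits gives $P(v\in X[0,\delta])\le(1+k\delta)\pi_n(v)$. Let $T_v$ be the time spent at $v$ during $[0,\delta]$. The spectral expansion gives
\[
\E T_vT_w=\delta^2\pi_n(v)\pi_n(w)+\sqrt{\pi_n(v)\pi_n(w)}\,H(v,w),
\]
where $H$ is a symmetric matrix of norm at most $2\delta/(k\gamma)$. For any $S$ we have $\sum_{v,w\in S}\pi_n(v)\pi_n(w)H(v,w)^2\le s(S)\|H\|^2$. Apply the second moment method to $\sum_{v\in S_n}T_v(X)T_v(Y)$. Together with a union bound, it gives
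\begin{equation}\label{eq:exp}
\Bigl(1+\frac2{\gamma\delta k\sqrt{s(S_n)}}\Bigr)^{-2}\le p_n(\delta)\le(1+k\delta)^2s(S_n).
\end{equation}
With $S_n=V$ and $\delta=1$, this proves the first two assertions.

Along a subsequence, $A_n=\{i:v_i\in X[0,1]\}$ converges in law in $\{0,1\}^{\mathbb N}$ to some $A$. The bounds on $P(i\in A)$ follow from the visit count and the second moment method for $T_{v_i}$.

Choose $M_n\to\infty$ so slowly that $S_n=\{v_i:i>M_n\}$ satisfies $k^2s(S_n)\to\theta_0^2$. Then also $k\max_{v\in S_n}\pi_n(v)\to0$. Define $c$ by \eqref{eq:c} for these sets, along a further subsequence. Its bounds follow from \eqref{eq:exp}. We show that $U_n\to1-e^{-c}$ using Lemma~\ref{lem:poisson} with $\X$ a point, so that $\Psi=1$.

Events for one walk that are separated by a time gap $\ep$ have covariance at most $e^{-\gamma k\ep}$ in absolute value. Given all the other walks, $E_n(R')$ is an intersection of events on separated pieces of one walk. Replacing the pieces by independent ones, one walk at a time, gives $P(E_n(R'))=p_n(\delta)^q+o(1)$. This is (b).

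Likewise, the probability in (a) is at most $\E\Xi^2+o(1)$, where $\Xi$ is the probability that $Y[0,1]$ meets $X(I)\cap S_n$ given $X$. Put $f=(1+k)\pi_n\one_{S_n}$ and $l=\lceil2k|I|\rceil$. Except with probability $o(1)$, $\Xi$ is at most the sum of $f$ over $l$ consecutive states of the stationary jump chain. This sum has mean $2|I|\theta_0^2+o(1)$. By the spectral theorem its variance is at most
\[
\frac{2l}{\gamma}\|f\|_{L^2(\pi_n)}^2\le\frac{2l}{\gamma}(1+k)s(S_n)\max f\to0.
\]
As $\Xi\le1$, this gives (a).

Fix $M$. The probability that two walks share some $v_i$ with $M<i\le M_n$ is at most $\sum_{i>M}\theta_i^2+o(1)$. Up to this error in $L^1$, the indicator that their traces are disjoint equals
\[
(1-U_n)\,\one\{A_n\cap A'_n\cap\{1,\dots,M\}=\emptyset\}.
\]
The first factor tends to $e^{-c}$ in cut norm. The second is a step function with at most $2^M$ steps, whose measures converge. Letting $n\to\infty$ and then $M\to\infty$ completes the proof.
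\end{proof}

Thus a hub is visible as soon as its squared degree is a positive fraction of $\sum(\deg v)^2$. For example, consider expanders with $\deg v_i$ of order $(N/i)^\beta$, where $1/2<\beta<1$. Their line graphs converge to zero. With $k$ of order $N^{1-\beta}$, however, $\theta_i$ has order $i^{-\beta}$, so every hub $v_i$ appears in the limit.

\section{Further questions}

The classification is complete for vertex-transitive graphs of bounded degree. In the other two settings we have found the form of the limit, but not which parameters occur. Which admissible spaces arise when the degree is unbounded, and which laws of $A$ arise from expanders?

We have also treated geometry and hubs separately. A general sparse graph can have both, and its rate of intersection can vary from place to place. Is there a single description of the limits of walk graphs that contains Theorems~\ref{thm:main} and \ref{thm:exp}?

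\end{document}
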